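# *Muffliato* by Counting Dimensions: A Correction and a Short Proof of Privacy Amplification by Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

When nodes add Gaussian noise to their values and then average them by gossip, each node sees only a few of the messages. Cyffers, Even, Bellet and Massoulié quantified the resulting gain with a bound on the privacy loss between every pair of nodes. They deduced that a node receiving $T_v$ messages learns, on average over the $n$ users, at most a fraction $T_v/n$ of what local differential privacy allows. We show that **the pairwise bound is false as stated**. It fails on a path with three nodes, and on hypercubes it is too small by a factor of order at least $n/\log^2 n$. We prove the optimal replacement in one paragraph: the exact loss is a diagonal entry of an orthogonal projection, times the local loss. Taking the trace gives the $T_v/n$ amplification, with the original constant and in the original generality. From this we recover the privacy-utility trade-off for averaging and the theorem on Erdős–Rényi graphs, and we bound the privacy loss of decentralized gradient descent with smooth losses.

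## 1 Introduction

Decentralized algorithms let users compute on their joint data by talking only to their neighbors in a graph. Local Differential Privacy (LDP) protects such a computation against an adversary who reads every message, at a high cost in accuracy. A participating node reads far fewer messages, so one expects better guarantees against it.

The main theorem of Cyffers, Even, Bellet and Massoulié [1, Theorem 1] addresses this question for *Muffliato*, which consists of one injection of Gaussian noise followed by gossip. It bounds the loss from a node $u$ to a node $v$ by adding up the losses of the individual messages that $v$ receives. However, these messages all contain the same noise. By combining them, $v$ can cancel part of that noise and learn more than the sum allows.

We therefore cannot prove the theorem as printed. We refute it and prove the strongest statement that can take its place. The argument ignores individual messages and looks at the linear space they span. The losses of all users add up to at most the dimension of this space, in units of the LDP loss, and the dimension is at most the number of messages.

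### 1.1 Contributions and outline of the paper

***(i)*** We obtain the exact pairwise loss and the mean privacy bound of [1] from a single change of basis (Theorem 1). The proof covers arbitrary time-varying gossip matrices. It needs only post-processing and the Rényi divergence between two spherical Gaussians.

***(ii)*** We disprove Theorem 1 and Corollary 1 of [1] (Propositions 1 and 2). On a hypercube of odd dimension, the node farthest from the observer gets no amplification at all.

***(iii)*** We recover the trade-off announced in [1], which matches a trusted curator up to a factor $\tilde O(d/\sqrt{\lambda_W})$ (Corollary 1). We also recover its Erdős–Rényi theorem with the same constants (Theorem 2).

***(iv)*** For decentralized optimization with smooth losses, we prove a privacy bound that is linear in the number of gradient steps (Theorem 3).

The proofs are in the appendices, and none of them uses a result of [1]. Appendix B contains the whole proof of the main theorem.

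### 1.2 Related work

*Privacy amplification through decentralization.* Network DP is due to Cyffers and Bellet [2]. Its pairwise version, the algorithms below, and the statements of the mean and Erdős–Rényi bounds come from [1]. So does the use of symmetry for random graphs.

*Views as linear systems.* El Mrini, Cyffers and Bellet [3] reconstruct the values of distant nodes by solving the linear equations that an observer collects. Our counterexamples apply their idea to the noisy values. Sabater, Ben Mokhtar and Ramon [4] use such systems to analyze a different protocol.

The closest works are those of Koskela and Kulkarni [5, Lemma 1] and Bellet et al. [6, Theorem 8]. Both express the sensitivity of a linear Gaussian view through a Moore–Penrose pseudoinverse, and [6] interprets it as a projection on a row space. The identity (2) below also follows from the lemma of [5], and we do not claim it as new. Our derivation is an elementary form of the same principle, without pseudoinverses or factorizations, and a trace then gives the amplification on every graph. Bellet et al. note that overlooking correlations can make bounds pessimistic. We are not aware of an earlier explicit example showing that the bound of [1] is invalid.

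*Classical tools.* The diagonal entries of a projection are the leverages of linear regression, and it is standard that they sum to its rank [7]. The hypercube example uses a standard property of distance-regular graphs [8]. Lemma 2 is the usual estimate for accelerated gossip; see [9]. The noise shift in Theorem 3 follows the ideas of amplification by iteration [10] and shifted composition [11].

## 2 Setting and Pairwise Network Differential Privacy

### 2.1 Gossip Algorithms

Let $\mathcal V$ be a set of $n\ge2$ nodes, where node $v$ holds $x_v\in\mathbb R$. We write $e_v$ for the coordinate vectors of $\mathbb R^{\mathcal V}$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/n$. A *gossip matrix* on a graph is a symmetric stochastic matrix whose off-diagonal entries vanish outside the edges.

Fix $T\ge1$, graphs $G_t=(\mathcal V,\mathcal E_t)$ and gossip matrices $W_t$ on them. The *generic Muffliato* algorithm draws $\eta\sim\mathcal N(0,\sigma^2I)$ and computes
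$$x^t=W_{0:t}(x+\eta),\qquad W_{0:t}=W_{t-1}\cdots W_0,\qquad W_{0:0}=I .$$
At each time $t<T$, node $w$ sends $x_w^t=\langle a_{t,w},x+\eta\rangle$ to its neighbors in $G_t$, where $a_{t,w}$ is row $w$ of $W_{0:t}$.

### 2.2 Rényi Differential Privacy

For $\alpha>1$ and laws $P\ll P'$, the Rényi divergence is
$$D_\alpha(P\|P')=\frac1{\alpha-1}\ln\int\Big(\frac{dP}{dP'}\Big)^\alpha dP' .$$
We use the same notation for random variables with these laws. We write $x\sim_u x'$ when the two inputs differ only at $u$, and by at most $\Delta$. Publishing $x_u+\eta_u$ has the LDP loss
$$\varepsilon_0=\frac{\alpha\Delta^2}{2\sigma^2}.$$

### 2.3 Pairwise Network Differential Privacy

The messages received by $v$ are indexed by
$$\mathcal M_v=\{(t,w):\ 0\le t<T,\ \{v,w\}\in\mathcal E_t\},\qquad T_v=|\mathcal M_v| .$$
As in [1, Eq. (5)], the *view* $\mathcal O_v(x)$ consists of these messages and of $x_v$.

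**Definition 1** ([1]). An algorithm satisfies $(\alpha,f)$-Pairwise Network DP (PNDP) if $D_\alpha(\mathcal O_v(x)\|\mathcal O_v(x'))\le f(u,v)$ whenever $u\ne v$ and $x\sim_ux'$. The *mean privacy loss* towards $v$ is $\overline\varepsilon_v=\frac1n\sum_{u\ne v}f(u,v)$.

Theorem 1 of [1] asserts that generic *Muffliato* is $(\alpha,g)$-PNDP for
$$g(u,v)=\varepsilon_0\sum_{(t,w)\in\mathcal M_v}\frac{(a_{t,w})_u^2}{\|a_{t,w}\|^2}.\tag{1}$$
The numerator is printed there with the entry $(u,w)$ of $W_{0:t}$ in place of $(w,u)$. The two agree for a fixed gossip matrix, which is the setting of both counterexamples.

## 3 Private Gossip Averaging

### 3.1 General Privacy Analysis of Gossip Averaging

Let $\Pi_v$ be the orthogonal projection onto the *observed space*
$$S_v=\operatorname{span}\{a_{t,w}:(t,w)\in\mathcal M_v\}.$$

**Theorem 1.** *For all $u\neq v$ and $x\sim_ux'$,*
$$D_\alpha\big(\mathcal O_v(x)\,\|\,\mathcal O_v(x')\big)=\frac{\alpha(x_u-x_u')^2}{2\sigma^2}\,(\Pi_v)_{uu}.\tag{2}$$
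*Hence $f(u,v)=\varepsilon_0(\Pi_v)_{uu}$ is the smallest function for which generic Muffliato is $(\alpha,f)$-PNDP. It satisfies*
$$\overline\varepsilon_v\le\varepsilon_0\,\frac{\dim S_v}{n}\le\frac{\alpha\Delta^2T_v}{2n\sigma^2}.\tag{3}$$

The proof is in Appendix B. The right-hand side of (3) is exactly the mean loss in [1, Eq. (7)]. Since $f$ is optimal, the theorem also implies the pairwise bound (1) in every instance where that bound is true.

For an orthonormal basis $(q_i)$ of $S_v$, we have $f(u,v)=\varepsilon_0\sum_i(q_i)_u^2$. The correction to (1) is thus to *orthonormalize* the rows $a_{t,w}$, where (1) only normalizes them. In particular, $f=g$ when the messages are uncorrelated.

**Remark 1** (Own noise). In practice $v$ also knows $\eta_v$. The same proof applies with $e_v$ added to $S_v$. The trace of the projection grows by at most $1$ and its entry $(v,v)$ becomes $1$, so $\overline\varepsilon_v\le\varepsilon_0T_v/n$ still holds.

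**Remark 2** (Randomized gossip). If edges are activated at random, independently of the data and the noise, then Theorem 1 applies conditionally on the activations.

### 3.2 Counterexamples to the Published Bound

**Proposition 1** (Path). *On the path $v-w-u$, with the nodes in this order, take $T=2$ and*
$$W_0=W_1=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.$$
*Then $f(u,v)=\varepsilon_0/2$, whereas $g(u,v)=\varepsilon_0/3$.*

The faulty step is the first inequality of [1, Appendix B], which bounds the divergence of the view by the sum of the divergences of its marginals. Composition requires the *conditional* laws of the messages. In this example the inequality reads $\frac12\le0+\frac13$.

No constant factor repairs the bound, even on hypercubes, which are among the graphs that [1] recommends.

**Proposition 2** (Hypercube). *Let $m\ge3$ be odd, $n=2^m$, and let $A$ be the adjacency matrix of the hypercube $\{0,1\}^m$. Take $W_t=W=\frac12(I+A/m)$ and $T\ge m+1$. If $u$ and $v$ are antipodal, then*
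$$f(u,v)=\varepsilon_0,\qquad\text{whereas}\qquad g(u,v)\le\frac{mT}{n-1}\,\varepsilon_0 .$$
*The bound claimed in [1, Corollary 1] is at most $4m^2T\varepsilon_0/n$, so it also fails for $T=m+1$ and large $m$.*

Both propositions are proved in Appendix C. They show that (3) controls how many users are exposed, while distance need not tell us which ones. For each $\tau>0$, at most $T_v/\tau$ users have $f(u,v)\ge\tau\varepsilon_0$, and the farthest user can be one of them.

### 3.3 Private Synchronous *Muffliato*

Fix a gossip matrix $W$ on a graph of maximum degree $d$, with spectral gap $\lambda_W=1-\|W-J\|_{\rm op}$. Synchronous *Muffliato* [1, Algorithm 1] uses the accelerated iterates $x^t=P_t(W)(x+\eta)$, where
$$P_0=1,\quad P_1=X,\quad P_{t+1}=\gamma XP_t+(1-\gamma)P_{t-1},\qquad\gamma=\frac{2}{1+\sqrt{\lambda_W(1-\lambda_W/4)}}.$$
Since $P_t$ has degree exactly $t$, acceleration does not change $S_v$. Theorem 1 therefore applies, with $T_v\le dT$.

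**Corollary 1** (Privacy-utility trade-off). *Assume $\lambda_W>0$. Let $\bar x$ be the mean of the inputs, and let $B^2$ be a public bound on $\frac1n\sum_v(x_v-\bar x)^2$. Given $\varepsilon>0$, set*
$$T=\Big\lceil\lambda_W^{-1/2}\ln\Big(n\max\Big(1,\frac{2n\varepsilon B^2}{\alpha\Delta^2}\Big)\Big)\Big\rceil,\qquad\sigma^2=\frac{\alpha\Delta^2dT}{2n\varepsilon}.$$
*Then $\overline\varepsilon_v\le\varepsilon$ for every $v$, and*
$$\frac1n\sum_v\mathbb E\,(x_v^T-\bar x)^2\le\frac{5\alpha\Delta^2dT}{2n^2\varepsilon}=\tilde O\Big(\frac{\alpha\Delta^2d}{n^2\varepsilon\sqrt{\lambda_W}}\Big).$$

Here $\tilde O$ hides logarithmic factors, and the proof is in Appendix D. For comparison, the Gaussian mechanism has error $\alpha\Delta^2/(2n^2\varepsilon)$ with a trusted curator, and $n$ times more under LDP. As in [1], the constraint concerns the mean loss and does not protect every pair at level $\varepsilon$.

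### 3.4 Erdős–Rényi Graphs

On a random graph, symmetry turns the mean bound into a pairwise one. Draw an Erdős–Rényi graph $G$ with any edge probability $q$, independently of the data and the noise. Build $W$ from $G$ by any rule that commutes with relabeling the nodes.

**Theorem 2.** *Assume $\sigma^2\ge\alpha(\alpha-1)\Delta^2/2$. Fix $u\ne v$, and condition on the set of neighbors of $v$, of size $d_v$. After $T$ steps of synchronous Muffliato, the privacy loss from $u$ to $v$ is at most*
$$\begin{cases}\dfrac{\alpha\Delta^2}{2\sigma^2}&\text{if $u$ is a neighbor of $v$ (probability $q$),}\\[2ex]\dfrac{\alpha\Delta^2}{\sigma^2}\,\dfrac{Td_v}{n-d_v}&\text{otherwise.}\end{cases}$$
*The divergence is taken over the noise and the rest of the graph. The bound holds even if $G$ is added to the view.*

This contains Theorem 4 of [1]. The proof is in Appendix E.

## 4 Private Decentralized Optimization

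Now each node $w$ holds a dataset, a loss $\ell_w$, and a parameter in $\mathbb R^D$. The parameters form the rows of a matrix $\theta^t$, with $\theta^0$ public. For $0\le t<T$, *Muffliato*-SGD [1, Algorithm 3] takes a noisy gradient step and then $K$ accelerated gossip steps:
$$z^t=F_t(\theta^t)+\eta^t,\qquad\theta^{t+1}=P_K(W)z^t,\qquad F_t(\theta)_w=\theta_w-\nu\nabla\ell_w(\theta_w,\xi_w^t).$$
The samples $\xi_w^t$ are drawn independently from the local datasets, and the entries of the $\eta^t$ are independent $\mathcal N(0,\nu^2\sigma^2)$ variables. In *Muffliato*-GD, $\xi^t_w$ is the whole dataset of $w$. Adjacent inputs differ in the dataset of one node.

**Assumption 1.** For all $w,\xi,\xi',\theta$, the map $\nabla\ell_w(\cdot,\xi)$ is $L$-Lipschitz and $\|\nabla\ell_w(\theta,\xi)-\nabla\ell_w(\theta,\xi')\|\le\Delta_\phi$.

For GD these conditions are already assumed in [1]. For SGD we require each sampled loss to be smooth, whereas [1] requires this only of the local averages.

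Fix a node $v$ of degree $d_v$, and let $S_v$ be its observed space for $K$ gossip steps. Let $\Pi$ be the orthogonal projection onto $S_v+\operatorname{span}(e_v,\mathbf 1)$.

**Theorem 3.** *Under Assumption 1, suppose that $\beta=(1+\nu L)\|P_K(W)-J\|_{\rm op}<1$. Then the privacy loss from any $u\neq v$ to $v$ is at most*
$$\frac{\alpha T\Delta_\phi^2}{2\sigma^2}\Big(\sqrt{\Pi_{uu}}+\frac\beta{1-\beta}\Big)^2.\tag{4}$$
*If $\nu\le1/L$, $n\ge32$ and $K\ge\lambda_W^{-1/2}\ln n$, then $\beta\le\frac12$ and*
$$\overline\varepsilon_v\le\frac{\alpha\Delta_\phi^2\,T\,(Kd_v+33)}{n\sigma^2}.\tag{5}$$

The proof is in Appendix F. The difficulty, also pointed out in [5], is that gradients are evaluated at states which the observer does not see. We handle it by revealing the exact average to $v$. This costs one dimension, and gossip contracts everything that remains hidden.

Bound (4) replaces the pairwise bound of [1, Theorem 6], which reduces to (1) when $T=1$. Bound (5) is of order $\alpha\Delta_\phi^2TKd/(n\sigma^2)$, while the trade-off in that theorem is derived from a mean bound of order $\alpha\Delta_\phi^2T^2Kd/(n\sigma^2)$. Under the conditions above, the privacy input to that trade-off is therefore valid. Its other input is a convergence analysis that does not involve (1), and we do not revisit it.

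## 5 Conclusion

The privacy of *Muffliato* is determined by the space that the observer's messages span. Its projection gives the exact pairwise losses, and its dimension gives the mean amplification of [1]. The per-message formula (1) can greatly underestimate an individual loss. Pairwise guarantees that were computed from it should be recomputed from (2).

## Appendix A. Preliminary Lemma

We use three standard properties of the Rényi divergence. The third is needed only for Theorem 3.

**Lemma 1** ([12]).

(a) *Post-processing.* For any measurable map $\psi$, $D_\alpha(\psi(X)\|\psi(Y))\le D_\alpha(X\|Y)$.

(b) *Gaussians.* $D_\alpha(\mathcal N(y,\sigma^2I)\|\mathcal N(y',\sigma^2I))=\alpha\|y-y'\|^2/(2\sigma^2)$.

(c) *Composition.* Let $(X_t)$ and $(Y_t)$ be finite random sequences. Suppose that, given any common value of the past, the conditional laws of $X_t$ and $Y_t$ have divergence at most $c_t$. Then the two sequences have divergence at most $\sum_tc_t$.

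## Appendix B. General Privacy Analysis (Theorem 1)

*Proof.* Let the rows of $Q$ be an orthonormal basis of $S_v$, so that $QQ^\top=I$ and $Q^\top Q=\Pi_v$. The messages received by $v$ and the coordinates of $Q(x+\eta)$ are fixed linear combinations of one another, and $x_v=x_v'$. By Lemma 1(a), applied in both directions, we may replace the view by $Q(x+\eta)\sim\mathcal N(Qx,\sigma^2I)$. Since $x-x'=(x_u-x_u')e_u$, Lemma 1(b) gives
$$D_\alpha\big(\mathcal O_v(x)\|\mathcal O_v(x')\big)=\frac{\alpha\|Q(x-x')\|^2}{2\sigma^2}=\frac{\alpha(x_u-x'_u)^2}{2\sigma^2}(\Pi_v)_{uu}.$$
The maximum over $x\sim_ux'$ is $\varepsilon_0(\Pi_v)_{uu}$. Finally, $\sum_{u\neq v}(\Pi_v)_{uu}\le\operatorname{tr}\Pi_v=\dim S_v\le T_v$. ∎

## Appendix C. Counterexamples (Propositions 1 and 2)

*Proof of Proposition 1.* The observed rows are $(0,1,0)$ and $\frac13(1,1,1)$. They contribute $0$ and $\frac13$ to the sum in (1). An orthonormal basis of their span is $e_w$ and $(e_v+e_u)/\sqrt2$, so $(\Pi_v)_{uu}=\frac12$. ∎

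The violation can also be seen without Theorem 1. Three times the second message, minus the first, has law $\mathcal N(x_v+x_u,2\sigma^2)$, and this statistic alone has loss $\varepsilon_0/2$.

*Proof of Proposition 2.* **The true loss.** For $U\subseteq\{1,\dots,m\}$, let $\chi_U(y)=(-1)^{\sum_{i\in U}y_i}$. These vectors form a basis of $\mathbb R^{\mathcal V}$. If $C$ is the permutation matrix of the antipodal map, then
$$A\chi_U=(m-2|U|)\chi_U,\qquad C\chi_U=(-1)^{|U|}\chi_U .$$
The numbers $m-2k$ for $0\le k\le m$ are distinct, and they are nonzero because $m$ is odd. By interpolation, some polynomial $p$ of degree at most $m$ satisfies $(m-2k)\,p(m-2k)=(-1)^k$ for all these $k$. Hence $p(A)A=C$, and
$$e_u=Ce_v=\sum_{w\text{ neighbor of }v}p(A)e_w .$$
Since $A=m(2W-I)$, each $p(A)e_w$ is a combination of the vectors $W^te_w=a_{t,w}$ with $t\le m<T$. Thus $e_u\in S_v$, and $(\Pi_v)_{uu}=1$.

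**The claimed loss.** A step of the random walk with matrix $W$ picks a uniform coordinate and replaces it by a fair bit. If $U_t$ is the set of coordinates picked in $t$ steps, then
$$(W^t)_{w,y}=\mathbb E\big[2^{-|U_t|}\,\mathbb 1\{w\text{ and }y\text{ agree outside }U_t\}\big].$$
By symmetry this depends only on the distance between $w$ and $y$, and the formula shows that it is nonincreasing in that distance. A neighbor $w$ of $v$ is at distance $m-1$ from $u$, and only one node is farther from $w$. So $\|a_{t,w}\|^2\ge(n-1)(a_{t,w})_u^2$, and each of the $mT$ terms in (1) is at most $1/(n-1)$.

Finally, the bound of [1, Corollary 1] equals $\varepsilon_0\,n\,(2m)^2\sum_{t=1}^T(W^t)_{u,v}^2$ on this graph. The entry $(W^t)_{u,v}$ is the smallest in its row, so it is at most $1/n$. ∎

## Appendix D. Synchronous *Muffliato* (Corollary 1)

**Lemma 2.** *If $\lambda=\lambda_W>0$, then $\|P_t(W)-J\|_{\rm op}^2\le2e^{-t\sqrt\lambda}$ for all $t\geq0$.*

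*Proof.* Since $P_t(1)=1$, it suffices to bound $P_t(X)^2$ for $|X|\le1-\lambda$. Put $\rho=1-\lambda/2$, $s=\sqrt{1-\rho^2}$ and $r=\rho/(1+s)$. Then $\gamma=2/(1+s)$, $\gamma\rho=2r$ and $\gamma-1=r^2$.

Write $X=\rho\cos\omega$ with $0<\omega<\pi$. The recursion becomes $P_{t+1}=2r\cos\omega\,P_t-r^2P_{t-1}$. With the initial values $P_0=1$ and $P_1=X$, its solution is
$$P_t(X)=r^t\big(\cos t\omega+s\cot\omega\,\sin t\omega\big).$$
Moreover,
$$s^2\cot^2\omega=\frac{s^2X^2}{\rho^2-X^2}\le\frac{(1-\lambda/4)(1-\lambda)^2}{1-3\lambda/4}\le1 .$$
By Cauchy–Schwarz, $P_t(X)^2\le2r^{2t}$. We conclude with $r^2=\frac{1-s}{1+s}\le e^{-2s}\le e^{-\sqrt\lambda}$. ∎

*Proof of Corollary 1.* The privacy claim is (3) with $T_v\le dT$.

For the error, let $R=P_T(W)-J$. Since $\sigma^2\ge\alpha\Delta^2/(2n\varepsilon)$, Lemma 2 and the choice of $T$ give $n\|R\|_{\rm op}^2\le2/\max(1,B^2/\sigma^2)$. The two terms in
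$$x^T-\bar x\mathbf 1=J\eta+R(x-\bar x\mathbf 1+\eta)$$
are orthogonal. Therefore
$$\mathbb E\|x^T-\bar x\mathbf 1\|^2\le\sigma^2+n\|R\|_{\rm op}^2(B^2+\sigma^2)\le5\sigma^2 .$$
Divide by $n$ and substitute the value of $\sigma^2$. ∎

## Appendix E. Random Graphs (Theorem 2)

*Proof.* All expectations are conditional on the neighbors of $v$. Let $p=(\Pi_v)_{uu}\in[0,1]$, which is a function of $G$, and let $c=(\alpha-1)\varepsilon_0\le1$. Let $\delta$ be the divergence between the laws of $(G,\mathcal O_v)$ under two inputs $x\sim_ux'$. The graph has the same law under both, so Theorem 1 gives
$$e^{(\alpha-1)\delta}\le\mathbb E\,e^{cp}.$$
As $p\le1$, we always have $\delta\le\varepsilon_0$. As $e^y\le1+2y$ on $[0,1]$, we also have $\delta\le2\varepsilon_0\,\mathbb Ep$. This last step is the weak convexity argument of [10].

Suppose now that $u$ is not a neighbor of $v$. Each neighbor $w$ has $(\Pi_v)_{ww}=1$, because $e_w=a_{0,w}\in S_v$. The $n-1-d_v$ non-neighbors are exchangeable, and $\operatorname{tr}\Pi_v\le Td_v$. Hence
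$$(n-1-d_v)\,\mathbb Ep\le(T-1)d_v .$$
Also $\mathbb Ep\le d_v$, since $p\le1$ always and $p=0$ when $d_v=0$. Adding the two inequalities gives $\mathbb Ep\le Td_v/(n-d_v)$. ∎

## Appendix F. Decentralized Optimization (Theorem 3)

*Proof.* We use the Frobenius norm on $n\times D$ matrices. Take two inputs that differ at $u$, and mark the second run with primes. Draw the samples of both runs in advance, independently of the noise, using the same samples at every node other than $u$. The view of $v$ is a function of its own data and samples and of the matrices $\Pi z^t$.

**Matching the views.** Run the first input with noise $\eta^t$, and the second with noise $\eta^t+h^t$, where
$$b^t=F_t(\theta^t)-F_t'(\theta'^{\,t}),\qquad h^t=\Pi b^t .$$
Then $z^t-z'^{\,t}=(I-\Pi)b^t$. So $\Pi z^t=\Pi z'^{\,t}$ for all $t$, and the two views coincide.

**Bounding the shift.** Since $\mathbf 1$ is in the range of $\Pi$, we have $J(I-\Pi)=0$. Thus
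$$\theta^{t+1}-\theta'^{\,t+1}=(P_K(W)-J)(I-\Pi)b^t .$$
Now split
$$b^t=\big[F_t(\theta^t)-F'_t(\theta^t)\big]+\big[F'_t(\theta^t)-F'_t(\theta'^{\,t})\big].$$
The first bracket is supported on row $u$ and has norm at most $\nu\Delta_\phi$. The second is zero for $t=0$. For $t\geq1$ its norm is at most $\beta\|b^{t-1}\|$, because $F_t'$ is $(1+\nu L)$-Lipschitz. By induction, $\|b^t\|\le\nu\Delta_\phi/(1-\beta)$. Applying $\Pi$ to each bracket and using $\|\Pi e_u\|^2=\Pi_{uu}$, we get
$$\|h^t\|\le H:=\nu\Delta_\phi\Big(\sqrt{\Pi_{uu}}+\frac\beta{1-\beta}\Big).$$

**The cost of the shift.** The algorithm on the second input produces the view of the first input when given the noise $\eta+h$, and its own view when given the noise $\eta$. By Lemma 1(a), the privacy loss is at most the divergence of $(\text{samples},\eta+h)$ from $(\text{samples},\eta)$.

The samples have the same law in both. Given the samples, $h^t$ is a function of $(\eta^j)_{j<t}$. These earlier noises can be recovered one at a time from $(\eta^j+h^j)_{j<t}$. Conditionally on the past, $\eta^t+h^t$ therefore has law $\mathcal N(h^t,\nu^2\sigma^2I)$. Lemma 1(b) and (c) bound the divergence by $\alpha TH^2/(2\nu^2\sigma^2)$, which is (4).

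**The mean loss.** Under the additional conditions, Lemma 2 gives $\beta\le\sqrt{8/n}\le\frac12$, so $(\beta/(1-\beta))^2\le32/n$. Since $\operatorname{tr}\Pi\le Kd_v+2$ and $\Pi_{vv}=1$,
$$\sum_{u\ne v}\Big(\sqrt{\Pi_{uu}}+\frac\beta{1-\beta}\Big)^2\le2(Kd_v+1)+64 .$$
Together with (4), this gives (5). ∎
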